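# What Does It Take to Evaluate Disjunctive Datalog within the Polymatroid Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Ngo and Suciu proved that a model of a disjunctive datalog rule with degree constraints can be computed in time proportional to the input size plus the polymatroid bound, up to polylogarithmic factors in data complexity. They deduced a corresponding runtime for full and Boolean conjunctive queries in terms of the degree-aware submodular width. We give a short proof of both results at their original strength.

Our algorithm is a single loop. It keeps one table of integer weights for each set of variables, and in every round it performs all projections and joins, divides the weights by a constant, and rounds down. For each tuple satisfying the body of the rule, the logarithms of its weights, averaged over the rounds, yield a polymatroid up to a constant additive error. The proof uses no linear programming duality, proof sequences, reset lemma, data partitioning, or recursion, and it loses no $\epsilon$ in the exponent.

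## 1 Introduction

This paper gives a new proof of the main algorithmic theorem of Abo Khamis, Ngo and Suciu [1], the runtime guarantee of PANDA, and of its consequence for conjunctive queries. We do not revisit the separate results of [1] on the tightness of size bounds.

### 1.1 Evaluating Disjunctive Datalog Rules

Let $([n],\mathcal E)$ be a multi-hypergraph in which every vertex lies in some edge. For $Z\subseteq[n]$, write $\mathbf A_Z$ for the variables $(A_i)_{i\in Z}$, and $\mathbf t_Z$ for the restriction of a tuple $\mathbf t$ to them. A *disjunctive datalog rule* has the form

$$P:\qquad \bigvee_{B\in\mathcal B}T_B(\mathbf A_B)\ \leftarrow\ \bigwedge_{F\in\mathcal E}R_F(\mathbf A_F).\tag{1}$$

Each input relation $R_F$ has at most $N$ tuples. Call a tuple $\mathbf t$ over $[n]$ a *solution* if $\mathbf t_F\in R_F$ for all $F\in\mathcal E$. Tables $(T_B)_{B\in\mathcal B}$ form a *model* of $P$ if every solution $\mathbf t$ has $\mathbf t_B\in T_B$ for at least one $B\in\mathcal B$.

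**Definition 1.1 (Degree constraints).** Let $X\subset Y\subseteq[n]$, and let $N_{Y|X}$ be a positive integer. The database satisfies the *degree constraint* $(X,Y,N_{Y|X})$, with *guard* $R_F$, if $Y\subseteq F$ and each tuple over $X$ has at most $N_{Y|X}$ extensions in the projection $\Pi_Y(R_F)$.

The case $X=\emptyset$ is a cardinality constraint, and the case $N_{Y|X}=1$ is a functional dependency. Throughout, the database satisfies a given set $\mathsf{DC}$ of degree constraints.

Let $\Gamma_n$ be the set of *polymatroids*, that is, the monotone submodular functions $h:2^{[n]}\to\mathbb R_+$ with $h(\emptyset)=0$. Let $\mathsf{HDC}$ be the set of functions $h$ with $h(Y)-h(X)\le\log N_{Y|X}$ for every constraint in $\mathsf{DC}$. The *polymatroid bound* of $P$ is $2^{\mathsf{OBJ}}$, where

$$\mathsf{OBJ}=\max_{h\in\Gamma_n\cap\mathsf{HDC}}\ \min_{B\in\mathcal B}h(B).\tag{2}$$

PANDA [1, 2] and its successor PANDAExpress [3] reach this bound through the dual of (2). They turn a dual solution into a sequence of rewriting steps and execute the steps on the data. Whenever a join becomes too large, they repair the dual solution using a "reset lemma".

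**Question 1.** Can the polymatroid bound be attained by an argument that uses only its definition (2)?

**Answer 1.** Yes. We compute one small table for every set of variables, and let each solution have *its own* polymatroid. Section 4 proves the following statement. As in [1], $O$ hides factors that depend only on the query, and $\tilde O$ hides one further logarithmic factor.

**Theorem 1.2.** *Given a database satisfying $\mathsf{DC}$ and an integer $b\ge0$, one can compute in time $\tilde O(N+2^b\log N)$ tables $(T_Z)_{Z\subseteq[n]}$, each of size $O(2^b)$, with the following property. For every solution $\mathbf t$ there is an $h\in\Gamma_n\cap\mathsf{HDC}$ such that*

$$h(Z)\le b\quad\Longrightarrow\quad\mathbf t_Z\in T_Z\qquad\text{for all }Z\subseteq[n].\tag{3}$$

If $b\ge\mathsf{OBJ}$, then every such $h$ is at most $b$ on some $B\in\mathcal B$. This gives the main theorem.

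**Theorem 1.3 ([1, Theorem 1.7]).** *On a database satisfying $\mathsf{DC}$, a model of the rule $P$ can be computed in time $\tilde O(N+2^{\mathsf{OBJ}}\log N)$.*

The statement in [1] has a query-dependent power of $\log N$ in place of our $\log N$.

**Example 1.4.** We illustrate the idea on the running example of [1], in which three relations have size at most $N$:

$$T_{123}(A_1,A_2,A_3)\vee T_{234}(A_2,A_3,A_4)\ \leftarrow\ R_{12}(A_1,A_2),\,R_{23}(A_2,A_3),\,R_{34}(A_3,A_4).$$

Ignore constant factors, and allow each table a total weight of $M=N^{3/2}$. Each input tuple receives weight $M/N$. Fix a solution $(a_1,a_2,a_3,a_4)$, and let $d$ be the degree of $a_3$ in $R_{34}$.

- Joining $R_{23}$ with $R_{34}$ splits the weight of $(a_2,a_3)$ among $d$ extensions. Thus $(a_2,a_3,a_4)$ receives $M/(Nd)$.
- Projecting $R_{34}$ gives $a_3$ the weight $Md/N$. Joining with $R_{12}$ then gives $(a_1,a_2,a_3)$ at least $Md/N^2$.

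The two bounds multiply to $M^2/N^3=1$, so one of the two triples survives when weights are rounded down. At most $M$ triples survive in each table. The familiar heavy/light threshold $d=\sqrt N$ appears without being chosen.

### 1.2 Evaluating Conjunctive Queries

Let $Q$ be a conjunctive query with the body of (1). If $Q$ is *full*, it asks for all solutions. If it is *Boolean*, it asks whether one exists. Extending Marx's submodular width [6], the paper [1] defines the *degree-aware submodular width*

$$\mathsf{da\text{-}subw}(Q)=\max_{h\in\Gamma_n\cap\mathsf{HDC}}\ \min_{(\mathcal T,\chi)}\ \max_{v\in V(\mathcal T)}h(\chi(v)),\tag{4}$$

where $(\mathcal T,\chi)$ ranges over the tree decompositions of $Q$.

The Jaguar [4] and Guanaco [5] algorithms of Abo Khamis and Chen avoid proof sequences, but each pays a factor $N^\epsilon$. The concluding section of [5] observes that the only algorithms known to avoid this loss are those that work with Shannon inequalities.

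**Question 2.** Can an algorithm that never manipulates a Shannon inequality attain (4) with no loss in the exponent?

**Answer 2.** Yes. In Section 5 we obtain the following from a single application of Theorem 1.2.

**Theorem 1.5 ([1, Theorem 1.9]).** *On a database satisfying $\mathsf{DC}$, a full or Boolean conjunctive query $Q$ can be answered in time $\tilde O(N+2^{\mathsf{da\text{-}subw}(Q)}\log N+|\mathsf{output}|)$.*

## 2 Background and Related Work

Logarithms are in base 2, and $N\ge2$. The symbol $\subset$ means proper inclusion, and $I\perp J$ means that neither set contains the other. Domain values and the numbers $N_{Y|X}$ fit in $O(1)$ machine words, and arithmetic on $O(\log N)$-bit integers takes constant time. We assume that the value (2) or (4) under discussion is finite, since otherwise there is nothing to prove.

### 2.1 Tree decompositions

A *tree decomposition* consists of a tree $\mathcal T$ and a *bag* $\chi(v)\subseteq[n]$ for each node $v$. Every $F\in\mathcal E$ must lie within some bag, and the nodes whose bags contain a given variable must form a connected subtree. In (4) it suffices to consider the finitely many decompositions whose bags are distinct.

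The only earlier theorem we use is that of Yannakakis [7], and only for Theorem 1.5: *given one table for each bag of a tree decomposition, their join can be computed in time $\tilde O(\text{input size}+\text{output size})$, and tested for emptiness in time $\tilde O(\text{input size})$.*

### 2.2 Earlier proofs

Table 1 compares the known approaches.

| Algorithm | Overhead | Degree constraints | Main ingredients |
|---|---|---|---|
| PANDA [1, 2] | $\mathrm{poly}(\log N)$ | yes | duality, proof sequences, reset lemma, recursive partitioning |
| PANDAExpress [3] | $\log N$ | yes | duality, proof sequences, reset lemma, weighted tables, recursion |
| Jaguar [4] | $N^\epsilon$ | yes | joins and partitioning guided by a maintained set function |
| Guanaco [5] | $N^\epsilon$ | not shown | consistency, recursive uniformization, joins |
| **This paper** | $\log^2N$ | yes | weighted tables, averaging over rounds |

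*Table 1. The overhead is the factor that multiplies the polymatroid or submodular-width bound. It includes the cost of comparison sorting; see also Remark 4.3.*

The closest work is PANDAExpress. We take from it the use of sub-probability measures, together with their marginals, conditionals and truncated products. Our weighted tables are an integer version of these measures. In [3], a proof sequence decides which operation to apply next, whereas we apply all of them.

Extracting a polymatroid from the state of an algorithm goes back to Marx [6], and it is central to [4, 5]. Those works partition the data, so that one set function describes a whole part. From [6] we also take the use of a quadratic correction to make an approximately submodular function submodular. Enforcing monotonicity by minimizing over supersets is a standard construction [8].

Attaching an approximate polymatroid to an individual tuple is familiar from Kolmogorov complexity [9, 10], and the functions $g_k$ in Section 4.2 may be viewed as efficiently computable analogues of a tuple's complexity profile. Averaging iterates so that an error term telescopes is also a standard device.

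Our contribution is the observation that averaging over $O(\log N)$ rounds of one fixed update produces such a profile for all solutions at once. This makes both the dual machinery and the partitioning unnecessary.

## 3 Approximate polymatroids

We first show that a function which nearly satisfies the constraints defining $\Gamma_n\cap\mathsf{HDC}$ can be repaired at a small cost.

**Definition 3.1.** Let $\kappa\ge0$. A function $g:2^{[n]}\to\mathbb R$ with $g(\emptyset)=0$ is *$\kappa$-feasible* if

$$g(X)\le g(Y)+\kappa\qquad\text{for }X\subset Y,\tag{5}$$

$$g(I\cup J)+g(I\cap J)\le g(I)+g(J)+\kappa\qquad\text{for }I\perp J,\tag{6}$$

$$g(Y)\le g(X)+\log N_{Y|X}+\kappa\qquad\text{for }(X,Y,N_{Y|X})\in\mathsf{DC}.\tag{7}$$

Note that (5) holds trivially when $X=Y$, and (6) holds trivially when $I$ and $J$ are comparable.

**Lemma 3.2 (Repair).** *If $g$ is $\kappa$-feasible, then some $h\in\Gamma_n\cap\mathsf{HDC}$ satisfies $g(Z)\le h(Z)+4n^2\kappa$ for all $Z\subseteq[n]$.*

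*Proof.* Define

$$f(Z)=g(Z)-3\kappa|Z|^2,\qquad \bar f(Z)=\min_{W\supseteq Z}f(W),\qquad h(Z)=\bar f(Z)-\bar f(\emptyset).$$

Then $h$ is monotone and $h(\emptyset)=0$, so $h$ is non-negative.

*Submodularity.* For $I\perp J$ we have

$$|I\cup J|^2+|I\cap J|^2-|I|^2-|J|^2=2\,|I\setminus J|\,|J\setminus I|\ge2,$$

so $f$ is submodular by (6). Now let $I,J$ be arbitrary, and let $U\supseteq I$ and $V\supseteq J$ attain $\bar f(I)$ and $\bar f(J)$. Then

$$\bar f(I\cup J)+\bar f(I\cap J)\le f(U\cup V)+f(U\cap V)\le f(U)+f(V)=\bar f(I)+\bar f(J).$$

*Degree constraints.* Let $(X,Y,N_{Y|X})\in\mathsf{DC}$, and let $W\supseteq X$ attain $\bar f(X)$. Then $h(Y)-h(X)\le f(W\cup Y)-f(W)$. If $Y\subseteq W$, the right side is $0\le\log N_{Y|X}$. Otherwise apply (6), then (5) to $X\subseteq W\cap Y$, and then (7):

$$g(W\cup Y)-g(W)\le g(Y)-g(W\cap Y)+\kappa\le g(Y)-g(X)+2\kappa\le\log N_{Y|X}+3\kappa.$$

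Since $|W\cup Y|^2-|W|^2\ge1$, this gives $f(W\cup Y)-f(W)\le\log N_{Y|X}$.

*The error.* We have $\bar f(\emptyset)\le f(\emptyset)=0$. Hence, by (5),

$$h(Z)\ge\bar f(Z)\ge g(Z)-\kappa-3\kappa n^2\ge g(Z)-4n^2\kappa.\qquad\square$$

## 4 The averaging algorithm

This section proves Theorem 1.2.

### 4.1 The algorithm

A *weighted table* on $Z$ is a non-negative, finitely supported function $w$ on tuples over $Z$. Only its nonzero entries are stored, and their sum is its *mass*. A weighted table on $\emptyset$ is a single number. If $\mathbf t$ is a tuple over a superset of $Z$, we write $w(\mathbf t)$ for $w(\mathbf t_Z)$. For $X\subseteq Z$, the *marginal* $\pi_Xw$ assigns to each tuple over $X$ the total weight of its extensions.

From a family $(w_Z)_{Z\subseteq[n]}$ of weighted tables we form new weighted tables, called *candidates*. There is one for each inequality in Definition 3.1.

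- **Projection.** For $X\subset Y$, the marginal $\pi_Xw_Y$ is a candidate for $X$.

- **Join.** For each ordered pair $I\perp J$, the following is a candidate for $I\cup J$, where $0/0=0$:
$$q(\mathbf t)=w_I(\mathbf t)\cdot\frac{w_J(\mathbf t)}{(\pi_{I\cap J}w_J)(\mathbf t)}.$$

- **Expansion.** For $(X,Y,N_{Y|X})\in\mathsf{DC}$ with guard $R$, the following is a candidate for $Y$:
$$q(\mathbf t)=\begin{cases}w_X(\mathbf t)/N_{Y|X}&\text{if }\mathbf t_Y\in\Pi_Y(R),\\0&\text{otherwise.}\end{cases}$$

Let $c\le4^n+|\mathsf{DC}|$ be the total number of candidates, and set

$$\kappa=2+2\lceil\log(c+1)\rceil,\qquad K=b+4n^2\kappa+1,\qquad M=2^K-1.$$

In data complexity $c$ and $\kappa$ are constants, so $K=b+O(1)$ and $M=O(2^b)$.

> **Algorithm 1.**
>
> 1. Set $w^k_\emptyset=M$ for $k=0,\dots,K$. Set $w^0_Z=0$ for all $Z\ne\emptyset$.
> 2. For $k=1,\dots,K$, and for every $Z\neq\emptyset$, set
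> $$w^k_Z=\sum_q\lfloor q/c\rfloor,$$
> where $q$ ranges over the candidates for $Z$ formed from the family $w^{k-1}$, and rounding is entrywise.
> 3. For every $Z$, return $T_Z=\{\mathbf t_Z : w^1_Z(\mathbf t_Z)+\dots+w^K_Z(\mathbf t_Z)\ge K\}$.

### 4.2 Analysis

**Lemma 4.1 (Cost).** *Every candidate and every $w^k_Z$ has mass at most $M$, and $|T_Z|\le M$. Algorithm 1 can be implemented in time $O(N\log N+KM\log(N+M))$.*

*Proof.* A projection preserves mass. A join splits the weight of each tuple of $w_I$ among its extensions, in fractions that sum to at most 1. An expansion does the same to $w_X$, because of the degree constraint. So if all tables of round $k-1$ have mass at most $M$, then so do all candidates. There are only $c$ candidates, so all tables of round $k$ have mass at most $M$ as well.

By induction the mass bound holds in every round, and therefore $|T_Z|\le KM/K=M$. The tables $w^k_Z$ and $\lfloor q/c\rfloor$ are integer-valued, so each has at most $M$ nonzero entries.

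Sort the projection $\Pi_Y(R)$ of each guard by its $X$-columns once, at the start. We compute $\lfloor q/c\rfloor$ as follows, without materializing all of $q$.

- For a projection, sort $w_Y$ by its $X$-columns and add up the weights.
- For a join, group $w_J$ by its $(I\cap J)$-columns, record the total of each group, and sort each group by decreasing weight. For each tuple stored in $w_I$, scan the matching group, if there is one. The value of $q$ does not increase during the scan, so stop as soon as $q<c$.
- For an expansion, list the extensions in $\Pi_Y(R)$ of each tuple whose weight in $w_X$ is at least $cN_{Y|X}$.

In the last two cases there are at most $M$ scans. Every step of a scan, except possibly its last, produces a new nonzero entry of $\lfloor q/c\rfloor$, so the scans have $O(M)$ steps in total. With sorting and binary search, a round thus takes time $O(M\log(N+M))$. Step 3 sorts and adds up $O(KM)$ entries. $\square$

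The next lemma is the heart of the proof. Each round establishes the inequalities (5)–(7) with new values on the left and old values on the right. Averaging over the rounds makes old and new almost equal.

**Lemma 4.2 (Averaging).** *Fix a solution $\mathbf t$, and define*

$$g_k(Z)=K-\log\bigl(1+w^k_Z(\mathbf t)\bigr),\qquad g=\frac1K\sum_{k=1}^Kg_k.$$

*Then $g$ is $\kappa$-feasible.*

*Proof.* Since $1+M=2^K$, we have $g_k(\emptyset)=0$, and Lemma 4.1 gives $0\le g_k(Z)\le K$.

Fix a round $k\ge1$. Write $x_Z=w^{k-1}_Z(\mathbf t)$ and $u_Z=1+w^k_Z(\mathbf t)\ge1$. Every candidate $q$ for $Z$ in this round satisfies

$$q(\mathbf t)\le c\,u_Z.\tag{8}$$

For $Z\ne\emptyset$ this follows from $q/c\le1+\lfloor q/c\rfloor$. For $Z=\emptyset$ it follows from $q\le M$.

Apply (8) to the three kinds of candidates.

- For $X\subset Y$, the projection gives $x_Y\le(\pi_Xw^{k-1}_Y)(\mathbf t)\le c\,u_X$.
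- For $I\perp J$, the join $q$ gives $x_Ix_J=q(\mathbf t)\cdot(\pi_{I\cap J}w^{k-1}_J)(\mathbf t)\le c^2u_{I\cup J}\,u_{I\cap J}$. The equality also holds when the marginal vanishes, since then $x_J=0$.
- For $(X,Y,N_{Y|X})\in\mathsf{DC}$, the expansion gives $x_X\le c\,N_{Y|X}\,u_Y$. Here we use that $\mathbf t$ is a solution, so that $\mathbf t_Y$ lies in the projection of the guard.

In the three respective cases, it follows that

$$\begin{aligned}
1+x_Y&\le(c+1)\,u_X,\\
(1+x_I)(1+x_J)&\le1+2c\,u_{I\cap J}+c^2u_{I\cup J}\,u_{I\cap J}\le(c+1)^2\,u_{I\cup J}\,u_{I\cap J},\\
1+x_X&\le(c+1)\,N_{Y|X}\,u_Y.
\end{aligned}$$

The middle line also uses the projection bounds $x_I,x_J\le c\,u_{I\cap J}$. Taking logarithms, with $\ell=\log(c+1)$, we obtain

$$\begin{aligned}
g_k(X)&\le g_{k-1}(Y)+\ell,\\
g_k(I\cup J)+g_k(I\cap J)&\le g_{k-1}(I)+g_{k-1}(J)+2\ell,\\
g_k(Y)&\le g_{k-1}(X)+\log N_{Y|X}+\ell.
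\end{aligned}$$

Average these inequalities over $k=1,\dots,K$. On the left, $g_k$ becomes $g$. On the right, each term $g_{k-1}(Z)$ becomes

$$\frac1K\sum_{k=1}^Kg_{k-1}(Z)=g(Z)+\frac{g_0(Z)-g_K(Z)}K\le g(Z)+1.$$

Since $2+2\ell\le\kappa$, this proves (5), (6) and (7). $\square$

*Proof of Theorem 1.2.* Suppose first that $2^b>N^n$. For each variable choose an input column in which it occurs, and let $T_Z$ be the Cartesian product of the columns chosen for $Z$. These tables have size at most $N^n<2^b$ and contain the restrictions of all solutions, so (3) holds with $h=0$.

Otherwise $K=O(\log N)$, and we run Algorithm 1. Lemma 4.1 gives the claimed time and sizes. Let $\mathbf t$ be a solution. Take $g$ from Lemma 4.2, and apply Lemma 3.2 to it to obtain $h\in\Gamma_n\cap\mathsf{HDC}$. If $h(Z)\le b$, then

$$g(Z)\le b+4n^2\kappa=K-1.$$

By the definition of $g$, the $K$ numbers $1+w^k_Z(\mathbf t)$ then have geometric mean at least 2. Their arithmetic mean is at least 2 as well. Hence $\sum_{k=1}^Kw^k_Z(\mathbf t)\ge K$, which means $\mathbf t_Z\in T_Z$. $\square$

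**Remark 4.3 (Implementation).** On a word RAM, one can first rename the domain values to integers of size $O(N)$, then use radix sort and replace binary searches by merges. A round then costs $O(N+M)$, and the total time in Theorem 1.2 becomes $O((N+2^b)\log N)$.

Algorithm 1 reads the input only to list the extensions of a given tuple in a guard. It therefore also accepts built-in predicates as guards, provided they support this operation.

## 5 Achieving the polymatroid bound and the submodular width

*Proof of Theorem 1.3.* Apply Theorem 1.2 with an integer $b$ such that $\mathsf{OBJ}\le b\le\mathsf{OBJ}+O(1)$, and return $(T_B)_{B\in\mathcal B}$. Let $\mathbf t$ be a solution, and let $h$ be its polymatroid. By (2), some $B\in\mathcal B$ has $h(B)\le b$. By (3), $\mathbf t_B\in T_B$. $\square$

*Proof of Theorem 1.5.* Apply Theorem 1.2 with an integer $b$ such that $\mathsf{da\text{-}subw}(Q)\le b\le\mathsf{da\text{-}subw}(Q)+O(1)$. From each $T_Z$, delete the tuples that violate some atom $R_F$ with $F\subseteq Z$. This deletes no restriction of a solution.

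For each of the $O(1)$ tree decompositions $(\mathcal T,\chi)$, consider the join of the tables $T_{\chi(v)}$ over $v\in V(\mathcal T)$. Every tuple in this join is a solution, since every $F\in\mathcal E$ lies within a bag. Conversely, let $\mathbf t$ be a solution, and let $h$ be its polymatroid. By (4), some decomposition has $h(\chi(v))\le b$ for all $v$. By (3), $\mathbf t$ lies in the join for that decomposition.

The set of solutions is therefore the union of these joins. If $Q$ is full, compute each join with Yannakakis's algorithm in time $\tilde O(2^b+|\mathsf{output}|)$, and remove duplicates. If $Q$ is Boolean, test each join for emptiness in time $\tilde O(2^b)$. $\square$

**Remark 5.1 (Finding $b$).** As in [1], the budget is computed from the query and the numbers $N_{Y|X}$ alone. The value (2) is the optimum of a linear program of constant size: maximize $z$ subject to $h\in\Gamma_n\cap\mathsf{HDC}$ and $z\le h(B)$ for all $B\in\mathcal B$. The value (4) is the largest such optimum over all families $\mathcal B$ formed by picking one bag from each decomposition. To stay within rational arithmetic, round each $\log N_{Y|X}$ up to an integer. By Lemma 3.2 with $\kappa=1$, this raises the optimum by at most $4n^2$. Let $b$ be the ceiling of the result.

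## 6 Discussions

The rounds of Algorithm 1 are independent of the head of the rule and of the tree decompositions of the query. These affect them only through the number $b$. Polymatroids are needed to choose $b$ and to analyze the output, but the loop never computes one.

This simplicity has two costs. First, we use $O(\log N)$ rounds. The bound in Remark 4.3 equals the one stated for PANDAExpress, but the logarithm in [3] comes from sorting, so our bound is larger by a factor of $\log N$ when both algorithms use comparison sorting. We do not know whether a variant of Algorithm 1 can work with a number of rounds that depends only on the query.

Second, the constants are large. Keeping only the strongest constraint for each pair $X\subset Y$ gives $\kappa=O(n)$, and so $M=2^{b+O(n^3)}$. We have not tried to optimize this, and we make no claim that the algorithm is practical.
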